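# Incomplete Block Projections with Nearly Optimal Work and Parallel Time for Inconsistent Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential projection methods aim to save projections, and simultaneous ones to save parallel time. We show that one method is nearly optimal in both respects for the least squares solution of $m$ linear inequalities in $\Re^n$, consistent or not, with equations allowed. Suppose that a minimizer of the proximity function lies within a known distance $R$ of the starting point. Let $\epsilon\le R^2/100$ be the required accuracy in that function, and put $\kappa=(R^2/\epsilon)^{1/3}$. Our randomized algorithm succeeds with constant probability in $\tilde O(\kappa)$ parallel steps, which contain $\tilde O(m+\sqrt{m\kappa^3})$ projections in all. Accelerated variance-reduced methods have the same bound on projections, but take order $\kappa^{3/2}$ steps. When $\kappa\le m$, the whole computation has depth $\tilde O(\kappa)$ and uses $\tilde O(n(m+\sqrt{m\kappa^3})+\kappa^4)$ operations.

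We also determine, up to logarithmic factors, the worst-case number of rounds needed with $p$ processors. With $K=\min\{m,\kappa\}$, it is $K+(m+\sqrt{mK^3})/p$ for randomized methods and $K+mK/p$ for deterministic ones. The lower bounds hold in high dimension. They concern methods that see the constraints only through projections and, on consistent systems, stay in a ball whose radius does not depend on the dimension.

**Key words.** Parallel Projection Methods, Incomplete Projections, Inconsistent System, Linear Inequalities, Complexity.

## 1 Introduction

Projection methods are widely used for the linear systems of tomography and treatment planning, which are usually inconsistent [6, 7]. Sequential methods, such as ART, move after each projection. Simultaneous methods, such as those of Cimmino type, project onto all the constraints before they move, and so are easy to run in parallel.

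Scolnik, Echebest, Guardarucci and Vacchino [17] extended an accelerated simultaneous method to inconsistent equations. They treat the residual as an unknown and compute incomplete projections onto the augmented system. They compare their method with ART by counting sweeps, and they announce a version with blocks. Their comparison raises two general questions. How fast can a projection method be on $p$ processors? Must it waste projections in order to be fast?

We study these questions for the nonempty sets

$$C_i=\{x\in\Re^n:\ b_i^-\le a_i^Tx\le b_i^+\},\qquad \|a_i\|=1,\quad i=1,\dots,m.$$

The bounds may be equal or infinite, so hyperplanes and halfspaces are included. Let $P_i$ be the projection onto $C_i$, and let $d_i(x)=\|x-P_ix\|$. Given positive weights $w_i$ with sum 1, the problem is to minimize the proximity function

$$f(x)=\tfrac12\sum_{i=1}^m w_i\,d_i(x)^2. \tag{1.1}$$

We start at the origin and assume that some minimizer has norm at most a given number $R$. An *$\epsilon$-solution* is a point with $f(x)\le f^*+\epsilon$, where $f^*=\min f$. For $0<\epsilon\le R^2/100$ we write

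$$\kappa=(R^2/\epsilon)^{1/3},\qquad K=\min\{m,\kappa\}.$$

A *parallel step* is a group of projections whose arguments are all known before any of them is computed.

Nesterov's acceleration [16] of the Cimmino method takes $O(\kappa^{3/2})$ steps of $m$ projections each. The Katyusha method [1] lowers the total to $\tilde O(m+\sqrt{m\kappa^3})$ projections, still with order $\kappa^{3/2}$ steps. For sums of general smooth convex terms, both figures are essentially optimal [20, 21].

Fewer steps are possible when there is more structure. This is known for quadratics with bounded trace [15], for functions with a stable Hessian [4, 11], and for matrix games [12], by methods whose steps involve all the data. For equations there are also fast randomized block methods [10]. For inequalities, the randomized method of [14] is sequential, and the block analysis of [3] requires an obtuse paving of the rows.

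In this paper we reduce the number of steps to $\tilde O(\kappa)$ while keeping the number of projections at $\tilde O(m+\sqrt{m\kappa^3})$. No assumption is made on rank, conditioning or consistency. We then prove that, for the bounded projection methods of Definition 2, the optimal worst-case number of rounds on $p$ processors is

$$K+\frac{m+\sqrt{mK^3}}{p} \tag{1.2}$$

up to a factor $O(\ln^4(2K))$. In this model, therefore, there is no trade-off between work and parallel time beyond logarithms.

Several ingredients come from earlier work. The outer recursion is that of Katyusha [1], in the loopless form of [13]. We replace its gradient step by a proximal step on a random block, which we analyze by a stability argument as in [2, 19]. The exponent $1/3$ comes from Hessian stability in small balls, as in [4, 11]. The lower bounds adapt the hidden chains of [5, 20]. Three observations allow these ideas to work together:

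- The sampling error of the block step is cancelled by a term of the outer recursion, even for steps much longer than a gradient step.
- The resulting displacements are short on average, so that the blocks can be solved in polylogarithmically many parallel steps on average.
- A one-sided smoothing gives Hessian stability using only what a projection reveals.

Section 2 describes the incomplete block projection. Section 3 presents the complete algorithm, its convergence and its arithmetic cost. Section 4 proves (1.2) and its deterministic counterpart, and ends with comparisons and conclusions.

## 2 The incomplete block projection algorithm

We use the Euclidean norm and the Loewner order $\preceq$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides powers of logarithms of the problem parameters. We recall that a convex function $G$ with 2-Lipschitz gradient satisfies

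$$\tfrac14\|\nabla G(x')-\nabla G(x)\|^2\le G(x')-G(x)-\nabla G(x)^T(x'-x)\le\|x'-x\|^2. \tag{2.1}$$

Fix an integer $N\ge4$ and a number $\sigma>0$, and put

$$\lambda=\frac1N,\qquad \ell=\ln(2N)>2,\qquad \delta=\frac{\sqrt\sigma}{\ell},\qquad L=160N,\qquad \xi=\frac{\sqrt\sigma}{2L}.$$

The curvature of $d_i^2/2$ can jump from 0 to 1 at the boundary of $C_i$. We replace the jump by exponential growth outside $C_i$. With $t_0=\delta(2\ell-2+\lambda)$, define

$$q(t)=\begin{cases}0,&t\le0,\\ \min\{\lambda e^{t/\delta},2\},&0<t<t_0,\\ 1,&t\ge t_0.\end{cases}$$

Let $\psi(0)=0$ and $\psi'(t)=\int_0^tq$, and set

$$F_i(x)=\psi(d_i(x)),\qquad F=\sum_iw_iF_i,\qquad H_i(x)=q(d_i(x))\,a_ia_i^T.$$

**Lemma 1**

*(i) $f-2\sigma\le F\le f$.*

*(ii) $0\le q\le2$, and $q(t')\le6(q(t)+\lambda)$ whenever $t,t'\ge0$ and $|t-t'|\le\delta$.*

*(iii) $F_i$ is convex with 2-Lipschitz gradient. Along every line its second derivative is given almost everywhere by $H_i$. The projection $P_ix$ determines $\nabla F_i(x)$ and $H_i(x)$.*

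*Proof.* The exponential reaches 2 at $\delta\ell\le t_0$, so

$$\psi'(t_0)=\delta(2-\lambda)+2(t_0-\delta\ell)=t_0.$$

Thus $\psi'(t)=t$ for $t\ge t_0$. On $[0,t_0]$ the function $\psi'$ is convex, whence $0\le\psi'(t)\le t$. It follows that $0\le t^2/2-\psi(t)\le t_0^2/2\le2\sigma$ for $t\ge0$, which gives (i).

For $t\ge0$, the function $\min\{\lambda e^{t/\delta},2\}$ lies between $q(t)$ and $2(q(t)+\lambda)$. It changes by a factor of at most $e$ over a distance $\delta$. This gives (ii).

For (iii), write $F_i(x)=\psi(a_i^Tx-b_i^+)+\psi(b_i^--a_i^Tx)$. At most one of the two arguments is positive, and the first two claims follow. If $d_i(x)=0$, then $\nabla F_i(x)$ and $H_i(x)$ vanish. Otherwise $(x-P_ix)/d_i(x)=\pm a_i$, and $\nabla F_i(x)$ is this vector multiplied by $\psi'(d_i(x))$. □

Let $\pi$ be a probability vector supported on a block of indices. Let $h$ be the sum of $\sum_i\pi_iF_i$ and an affine function with known gradient, and let $H=\sum_i\pi_iH_i$. Given a point $y$, define

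$$\Phi_\mu(x)=h(x)+\frac\mu2\|x-y\|^2,\qquad \hat x=\operatorname{argmin}\Phi_\lambda. \tag{2.2}$$

**Remark 1** *Without the smoothing and the affine term, (2.2) amounts to a weighted projection of $(y,0)$ onto the set of pairs $(x,r)$ with $b_i^-\le a_i^Tx-r_i\le b_i^+$ for all $i$ in the block. For equations, and a block containing every row, this is the augmented system of [17].*

**Definition 1** *A symmetric matrix $Z$ is admissible at $(x,\mu)$ if*

$$\tfrac14(H(x)+\mu I)^{-1}\preceq Z\preceq4(H(x)+\mu I)^{-1}.$$

The exact inverse is admissible. A cheaper choice is given in Section 3.3.

**Algorithm 1** *(Incomplete block projection)*

- **Initialization:** Put $r=\delta/5$, $x=y$ and $\mu=\max\{\lambda,\|\nabla h(y)\|/r\}$.
- **Iterative Step:**
  1. Put $\beta=r/(r+\|x-y\|)$ and $\mu\leftarrow\max\{\lambda,\mu/(1+\beta)\}$.
  2. Choose $Z$ admissible at $(x,\mu)$.
  3. While $\|\nabla\Phi_\mu(x)\|>\mu\xi$, set $x\leftarrow x-\frac1{28}Z\nabla\Phi_\mu(x)$.
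  4. If $\mu=\lambda$, return $x$. Otherwise repeat the step.

Each evaluation of $\nabla h$ and $H$ takes one parallel step on the block.

### 2.1 Properties of the incomplete projection

**Lemma 2** *Let $D=\|\hat x-y\|$. Algorithm 1 returns a point within $\xi$ of $\hat x$ after $O(\ell^2(1+D^2/\delta^2))$ parallel steps. All its points lie within $D+\delta$ of $y$.*

*Proof.* We show by induction that each iterative step begins with

$$\|\nabla\Phi_\mu(x)\|\le\mu r. \tag{2.3}$$

This holds initially. If $\mu'$ is the new parameter, then

$$\|\nabla\Phi_{\mu'}(x)\|\le(1+\beta)\mu'r+\beta\mu'\|x-y\|=2\mu'r.$$

Rename $\mu'$ as $\mu$, and call the current point $x^0$. By strong convexity, the level set $\Omega=\{\Phi_\mu\le\Phi_\mu(x^0)\}$ lies within $4r<\delta$ of $x^0$.

By Lemma 1(ii), $\|x-x'\|\le\delta$ implies $H(x')\preceq6(H(x)+\lambda I)$, and hence $H(x')+\mu I\preceq7(H(x)+\mu I)$. Therefore

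$$\tfrac1{28}Z^{-1}\preceq H(x)+\mu I\preceq28Z^{-1}\qquad\text{when }\|x-x^0\|\le\delta. \tag{2.4}$$

Take $x\in\Omega$ and $g=\nabla\Phi_\mu(x)$. For $0\le t\le1$, as long as the segment stays in the ball of (2.4),

$$\Phi_\mu(x-tZg/28)\le\Phi_\mu(x)-(t-t^2/2)\,g^TZg/28.$$

So the segment stays in $\Omega$ and never reaches the boundary of that ball. The full move thus decreases $\Phi_\mu$ by at least $g^TZg/56$.

The lower bound in (2.4) gives $\Phi_\mu(x)-\min\Phi_\mu\le14\,g^TZg$. Each move therefore multiplies this gap by at most $1-1/784$. The gap lies between $\|g\|^2/(2\mu+4)$ and $\|g\|^2/(2\mu)$. Also $(\mu+2)/\mu\le3N$ and $1\le r/\xi\le32N$. Hence item 3 ends after $O(\ell)$ moves, and it restores (2.3).

It remains to count the iterative steps. Let $x(\mu)$ minimize $\Phi_\mu$. Adding the inequalities $\Phi_\mu(x(\mu))\le\Phi_\mu(\hat x)$ and $\Phi_\lambda(\hat x)\le\Phi_\lambda(x(\mu))$ shows that $\|x(\mu)-y\|\le D$ for $\mu\ge\lambda$. By (2.3), each step begins with $\|x-y\|\le D+r$. This proves the claim on the location of the points, and gives $\beta\ge1/(2+D/r)$.

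Since $\|\nabla h(y)\|=\|\nabla\Phi_\lambda(y)\|\le3D$, the initial value of $\ln(\mu/\lambda)$ is at most $\ln(3N)+D/r$. Every step but the last lowers it by at least $\beta/2$. So there are $O(\ell(1+D^2/\delta^2))$ steps. At termination $\|\nabla\Phi_\lambda(x)\|\le\lambda\xi$, which gives $\|x-\hat x\|\le\xi$. □

## 3 Inconsistent case

In an inconsistent system the individual gradients $\nabla F_i$ need not vanish at a solution. We compensate for this by an occasional full sweep at a reference point $v$.

### 3.1 Projection onto a random block

Put

$$s=\lceil32N+\sqrt{mN}\rceil,\qquad \tau=16N/s\le\tfrac12.$$

Draw $i_1,\dots,i_s$ independently with probabilities $w_i$, and define

$$G_i(x)=F_i(x)-F_i(v)-\nabla F_i(v)^T(x-v),$$

$$h(x)=F(v)+\nabla F(v)^T(x-v)+\frac1s\sum_{j=1}^sG_{i_j}(x). \tag{3.1}$$

At any fixed point, $\mathbb E\,h(x)=F(x)$. The point $\hat x$ of (2.2) depends on the block, and the next lemma bounds the resulting bias.

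**Lemma 3** *Fix $v$ and $y$, and let $\Gamma=h(v)-h(\hat x)-\nabla h(\hat x)^T(v-\hat x)$. Then*

$$\mathbb E\,F(\hat x)\le\mathbb E\,[h(\hat x)+\tau\Gamma].$$

*Proof.* Replace $i_1$ by an independent copy $i'$, and let $\hat x'$ be the new minimizer. It has the same law as $\hat x$ and is independent of $i_1$. By symmetry among the indices,

$$\mathbb E[F(\hat x)-h(\hat x)]=\mathbb E[G_{i_1}(\hat x')-G_{i_1}(\hat x)].$$

The numbers $\alpha=\|\nabla G_{i_1}(\hat x)\|$ and $\alpha'=\|\nabla G_{i'}(\hat x')\|$ have the same law.

The function $\Phi_\lambda-G_{i_1}/s$ is $\lambda$-strongly convex. Its gradient has norm $\alpha/s$ at $\hat x$ and $\alpha'/s$ at $\hat x'$. Hence $\|\hat x'-\hat x\|\le(\alpha+\alpha')/(\lambda s)$. The upper bound in (2.1) now gives

$$\mathbb E[F(\hat x)-h(\hat x)]\le\mathbb E\left[\frac{\alpha(\alpha+\alpha')}{\lambda s}+\frac{(\alpha+\alpha')^2}{(\lambda s)^2}\right]\le\frac{4}{\lambda s}\,\mathbb E\,\alpha^2=\frac\tau4\,\mathbb E\,\alpha^2.$$

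Since $\nabla G_i(v)=0$, the lower bound in (2.1) gives $\Gamma\ge\frac1{4s}\sum_j\|\nabla G_{i_j}(\hat x)\|^2$. Thus $\mathbb E\,\Gamma\ge\mathbb E\,\alpha^2/4$. □

### 3.2 The accelerated incomplete projections algorithm

**Algorithm 2** *(One stage, with parameters $N$ and $\sigma$)*

- **Initialization:** Given $u$ and $z^0$, put $x^0=v^0=u$.
- **Iterative Step:** For $t=0,\dots,L-1$:
  1. If the reference point $v^t$ is new, compute $\nabla F(v^t)$ by one full simultaneous sweep.
  2. Put $y^t=\lambda z^t+\tau v^t+(1-\lambda-\tau)x^t$.
  3. Draw a new block and form (3.1) with $v=v^t$. Obtain $x^{t+1}$ from Algorithm 1 with $y=y^t$.
  4. Put $z^{t+1}=z^t+(x^{t+1}-y^t)/\lambda$.
  5. Independently, put $v^{t+1}=x^t$ with probability $\tau$, and $v^{t+1}=v^t$ otherwise.
- **Output:** $u^+=\frac1L\sum_{t<L}x^t$.

**Lemma 4** *Let $u$ and $z^0$ be independent of the draws of the stage, and let $x^*$ be the minimizer of $f$ nearest to $z^0$. Assume that*

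$$\mathbb E[f(u)-f^*]\le64\sigma,\qquad \mathbb E\|z^0-x^*\|^2\le N^3\sigma.$$

*Then, for any choice of admissible matrices,*

*(i) $\mathbb E[f(u^+)-f^*]\le8\sigma$.*

*(ii) The distances $D_t=\|\hat x^t-y^t\|$ to the exact minimizers in (2.2) satisfy $\sum_{t<L}\mathbb E\,D_t^2\le2560N\sigma$.*

*(iii) In expectation, the stage uses $O(N\ell^4)$ parallel steps and $m+O(\sqrt{mN^3}\,\ell^4)$ projections.*

*Proof.* Let $g=F-f^*+2\sigma$. By Lemma 1(i),

$$0\le f-f^*\le g\le f-f^*+2\sigma.$$

Define

$$V_t=g(x^t)+g(v^t)+\frac{\lambda^3}2\|z^t-x^*\|^2.$$

The hypotheses give $\mathbb E\,V_0\le133\sigma$.

We first consider an exact step. Condition on the past, omit the index $t$, and put $\hat z=z+(\hat x-y)/\lambda$. Then

$$\nabla h(\hat x)=\lambda^2(z-\hat z),\qquad \lambda x^*+\tau v+(1-\lambda-\tau)x-\hat x=\lambda(x^*-\hat z).$$

Apply the gradient inequality for $h$ at $\hat x$ to the points $x^*$, $v$ and $x$, keeping the remainder $\Gamma$ at $v$:

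$$\lambda h(x^*)+\tau h(v)+(1-\lambda-\tau)h(x)\ge h(\hat x)+\tau\Gamma+\lambda^3(z-\hat z)^T(x^*-\hat z).$$

The last term equals

$$\frac\lambda2D^2+\frac{\lambda^3}2\left(\|\hat z-x^*\|^2-\|z-x^*\|^2\right).$$

Take expectations, and use Lemma 3 and $g(x^*)\le2\sigma$. This gives

$$\mathbb E\Big[g(\hat x)+\frac{\lambda^3}2\|\hat z-x^*\|^2+\frac\lambda2D^2\Big]\le2\lambda\sigma+\tau g(v)+(1-\lambda-\tau)g(x)+\frac{\lambda^3}2\|z-x^*\|^2.$$

Moreover, $\mathbb E\,g(v^{t+1})=\tau g(x)+(1-\tau)g(v)$. Let $\hat V_{t+1}$ be $V_{t+1}$ with $\hat x,\hat z$ in place of $x^{t+1},z^{t+1}$. Adding the two relations and removing the conditioning, we get

$$\mathbb E\,\hat V_{t+1}\le\mathbb E\,V_t+2\lambda\sigma-c_t,\qquad c_t=\lambda\,\mathbb E\big[g(x^t)+D_t^2/2\big]\ge0. \tag{3.2}$$

Next we account for the incomplete projection. Since $g\ge0$, the upper bound in (2.1) gives $\|\nabla g\|^2\le4g$, and then shows that $\sqrt g$ is 1-Lipschitz. By Lemma 2, $\|x^{t+1}-\hat x\|\le\xi$ and $\|z^{t+1}-\hat z\|\le\xi/\lambda$. The triangle inequality yields $V_{t+1}^{1/2}\le\hat V_{t+1}^{1/2}+\sqrt2\,\xi$, so

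$$V_{t+1}\le(1+1/L)\hat V_{t+1}+2(1+L)\xi^2\le(1+1/L)\hat V_{t+1}+\sigma/L.$$

Combine this with (3.2), divide by $(1+1/L)^{t+1}$, and sum over $t$. Since $V_L\ge0$,

$$\sum_{t<L}c_t\le e\,(133\sigma+320\sigma+\sigma)\le1280\sigma.$$

This proves (ii). As $\lambda L=160$, convexity gives (i).

By (ii) and Lemma 2, the expected number of parallel steps on blocks is $O(\ell^2(L+N\sigma/\delta^2))=O(N\ell^4)$. This includes one step per iteration for the gradients $\nabla F_{i_j}(v^t)$. Each such step needs at most $\min\{s,m\}=O(\sqrt{mN})$ distinct projections. The expected number of full sweeps is at most $1+\tau L=1+O(\sqrt{N^3/m})$. This proves (iii). □

**Algorithm 3** *(Complete method)*

- **Initialization:** Put $u=0$ and $N=4$.
- **Iterative Step:** Run Algorithm 2 from $u$, with $z^0=0$ and $\sigma=R^2/N^3$, and set $u\leftarrow u^+$. If $8\sigma\le\epsilon/10$, return $u$. Otherwise double $N$ and repeat.

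**Theorem 1** *Suppose that (1.1) has a minimizer of norm at most $R$, and let $0<\epsilon\le R^2/100$. Algorithm 3, interrupted when it would exceed one of the bounds below, returns an $\epsilon$-solution with probability at least $4/5$. It uses*

$$O(\kappa\ln^4\kappa)\ \text{ parallel steps},\qquad O\big(m\ln\kappa+\sqrt{m\kappa^3}\,\ln^4\kappa\big)\ \text{ projections},$$

*and only points of norm $O(R\sqrt\kappa)$. A deterministic version returns an $\epsilon$-solution in $O(\kappa\ln^4\kappa)$ full sweeps, with the same bound on the norms.*

*Proof.* The gradient of $f$ is 1-Lipschitz, so $f(0)-f^*\le R^2/2$ and Lemma 4 applies to the first stage. Doubling $N$ divides $\sigma$ by 8, so the lemma applies to every stage. The final expected error is at most $\epsilon/10$, and the last value of $N$ is less than $9\kappa$. Summing Lemma 4(iii) over the stages gives the stated counts in expectation.

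By Lemma 2, iteration $t$ increases the largest norm met so far by at most $N(D_t+\delta)$. By Lemma 4(ii), the expected increase in a stage is $O(N^2\sqrt\sigma)=O(R\sqrt N)$. The total is $O(R\sqrt\kappa)$.

Interrupt the algorithm, returning 0, if one of these three quantities would exceed 30 times the bound on its mean. By Markov's inequality this has probability at most $1/10$. The uninterrupted run has error above $\epsilon$ with probability at most $1/10$.

For the deterministic version take $h=F$, $\tau=0$ and exact inverses. The inequality of Lemma 3 is then an equality, and the bounds on the error, the steps and the norms follow as before. □

**Corollary 1** *The following bounds hold in expectation.*

*(i) Suppose that $f(x)-f^*\ge\operatorname{dist}(x,\operatorname{argmin}f)^2/(2\chi^2)$ for all $x$, with a known $\chi\ge1$. Then a known bound on the error can be divided by 8, repeatedly, at a cost of $\tilde O(\chi^{2/3})$ parallel steps and $\tilde O(m+\chi\sqrt m)$ projections each time.*

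*(ii) Suppose that $f_1=\sum_iw_id_i$ has a minimizer of norm at most $R$, and let $0<\epsilon\le R/2$. Then $f_1$ can be minimized to accuracy $\epsilon$ with $\tilde O((R/\epsilon)^{2/3})$ parallel steps and $\tilde O(m+\sqrt m\,R/\epsilon)$ projections.*

*Proof.* For (i), apply Lemma 4 with $z^0=u$, $N=\lceil(128\chi^2)^{1/3}\rceil$, and $64\sigma$ equal to the known bound.

For (ii), put $t_1=\delta\ln N$. Replace $q$ by the function equal to $e^{-|t-t_1|/\delta}$ on $(0,2t_1)$ and to 0 elsewhere. Its integral is $\gamma=2\delta(1-\lambda)$, and for $t\ge0$,

$$0\le\gamma t-\psi(t)\le2\gamma t_1\le2\sigma.$$

Also, $\max\{q,\lambda\}$ changes by a factor of at most $e$ over a distance $\delta$. So Lemma 1 holds with $\gamma f_1$ in place of $f$, and so do Lemmas 2–4, which use nothing else about $\psi$.

Run the stages $N=4,8,\dots$ with $z^0=0$ and $\sigma=R^2/N^3$. Initially $\gamma\le R$ and $f_1(0)-\min f_1\le R$. Since $\gamma$ decreases when $N$ doubles, Lemma 4 applies throughout. After stage $N$, the expected error in $f_1$ is at most $8\sigma/\gamma\le6\ell RN^{-3/2}$. □

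### 3.3 Arithmetic cost

We now count all real operations, giving unit cost to elementary functions, comparisons and random numbers. The *depth* of a computation is the length of its longest chain of dependent operations. We use two published facts.

**(A)** [18] Let $X_1,\dots,X_k$ be independent positive semidefinite matrices of order $d$, each with mean $I$ and norm at most $\Lambda$. Their average lies between $I/2$ and $2I$, except with probability at most $2d\,e^{-k/(8\Lambda)}$.

**(B)** [8] For $0<\zeta<1/2$ there is an explicit random matrix $\Pi$ with $O(k\ln(k/\zeta))$ rows and $O(\ln(k/\zeta))$ nonzero entries per column that has the following property. For any fixed subspace of dimension at most $k$, with probability at least $1-\zeta$, all its vectors satisfy $\frac12\|x\|\le\|\Pi x\|\le\frac32\|x\|$.

We combine them in the manner of the multilevel preconditioners of [9].

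**Theorem 2** *Under the assumptions of Theorem 1, let $\kappa\le m$. Then an $\epsilon$-solution can be computed, with probability at least $2/3$, in depth $\tilde O(\kappa)$ and with*

$$\tilde O\big(n(m+\sqrt{m\kappa^3})+\kappa^4\big)$$

*operations. The last term is dominated by the first when $n\ge\kappa^2$.*

*Proof.* A parallel step with $k$ projections, together with the sums that follow it, takes $O(nk)$ operations and logarithmic depth. Drawing a block takes $\tilde O(s)$ operations and logarithmic depth. It remains to construct and apply $Z$. Let $1/\zeta$ be 20 times the bound on the number of steps in Theorem 1.

Draw $k=\lceil24N\ln(2m/\zeta)\rceil$ indices from $\pi$. Write the average of the corresponding $H_i(x)$ as $U^TU$, where $U$ is $k\times n$ and $\|U\|^2\le2$. Put $A=H(x)+\mu I$ and $B=U^TU+\mu I$.

Apply (A) to the matrices $A^{-1/2}(H_i(x)+\mu I)A^{-1/2}$, restricted to the span of the $a_i$, with $\Lambda=3N$. On the orthogonal complement $A$ and $B$ coincide. Hence $A/2\preceq B\preceq2A$, except with probability $\zeta$. Also,

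$$B^{-1}=\mu^{-1}(I-U^TG^{-1}U),\qquad G=UU^T+\mu I.$$

Form $\tilde G=U\Pi^T\Pi U^T+\mu I$. By (B), we have $G/4\preceq\tilde G\preceq9G/4$ and $\|\tilde G\|\le\mu+5$, except with probability $\zeta$. With $E=I-\tilde G/(\mu+5)$ and $j_0=\lceil\log_2(6N)\rceil$, compute by repeated squaring

$$Y=\frac1{4(\mu+5)}\prod_{j=0}^{j_0-1}(I+E^{2^j})=\tfrac14\tilde G^{-1}(I-E^{2^{j_0}}).$$

Since $0\preceq E\preceq(1-\frac1{6N})I$, we obtain $G^{-1}/18\preceq Y\preceq G^{-1}$.

For some $j_1=O(\ell)$, the symmetric matrix $X=\sum_{j=0}^{j_1-1}Y(I-GY)^j$ satisfies

$$\|G^{1/2}XG^{1/2}-I\|\le(17/18)^{j_1}\le\frac1{6N}.$$

Set $Z=\mu^{-1}(I-U^TXU)$. Since $\|G^{-1/2}U\|\le1$,

$$\|Z-B^{-1}\|\le\frac1{6N\mu}\le\frac1{2(\mu+2)}.$$

As $B^{-1}\succeq I/(\mu+2)$, it follows that $\frac12B^{-1}\preceq Z\preceq\frac32B^{-1}$. So $Z$ is admissible.

The matrices $G$, $X$ and $Z$ are only applied to vectors and are never formed. Thus constructing $Y$, or applying $Z$, takes $\tilde O(nN+N^3)$ operations and polylogarithmic depth. The total over the run is $\tilde O(n\kappa^2+\kappa^4)$, and $\kappa^2\le\sqrt{m\kappa^3}$.

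Finally, consider the run in which every inadmissible $Z$ is replaced by the exact inverse. Theorem 1 applies to it, and the actual run differs from it with probability at most $1/10$. □

## 4 The optimal number of rounds on $p$ processors

**Definition 2** *A projection method with $p$ processors is given $m$, $n$, the weights, $R$ and $\epsilon$. In each round it chooses at most $p$ pairs $(i,x)$ and receives the points $P_ix$. It may use randomness, memory and computation freely. It is **bounded** if there is a number $\rho$, independent of $n$ and of the constraints, such that all the points it projects or returns have norm at most $\rho$ whenever $\bigcap_iC_i$ contains a point of norm at most $R$.*

A method whose points never get farther than the origin from any solution is bounded, with $\rho=2R$. Some restriction of this kind is needed, because a randomized method could recover the rows by projecting very distant points.

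Let $T_{\rm ran}$ be the least number of rounds in which a bounded method finds an $\epsilon$-solution with probability at least $2/3$, in every dimension and for every problem (1.1) with a minimizer of norm at most $R$. Let $T_{\rm det}$ be the same quantity for deterministic methods.

**Theorem 3** *There are absolute constants $c,C>0$ such that, for all $m,p\ge1$ and $0<\epsilon\le R^2/100$,*

$$c\le\frac{T_{\rm ran}}{K+(m+\sqrt{mK^3})/p}\le C\ln^4(2K),\qquad c\le\frac{T_{\rm det}}{K+mK/p}\le C\ln^4(2K).$$

*The lower bounds hold already for equal weights.*

We first describe the hard systems. Fix a bounded method with $T$ rounds and $\rho\ge R$. When running it on these systems, we let it return 0 as soon as it would use a point of norm above $\rho$. By boundedness, this does not change its true behavior on them.

Take orthonormal vectors $e_{j,t}$, for $1\le j\le J$ and $1\le t\le k$, and put

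$$\omega=\frac R{\sqrt{Jk}},\qquad \eta=\frac\omega{6k},\qquad x_{j,t}=e_{j,t}^Tx,\qquad x_{j,0}=\omega.$$

*Link $t$ of chain $j$* is the halfspace $x_{j,t-1}-x_{j,t}\le2\eta$. Each link is placed at $\nu$ of the $m$ indices. The remaining indices carry a halfspace that contains the ball of radius $\rho$. All the weights are $1/m$. The point $\omega\sum e_{j,t}$ has norm $R$ and satisfies every constraint, so $f^*=0$.

If $|x_{j,k}|\le\eta$, the violations along chain $j$ add up to at least $\omega-3k\eta=\omega/2$. Each link has a normal of length at most $\sqrt2$. By the Cauchy–Schwarz inequality, the chain then contributes to $f(x)$ at least

$$\frac{\nu}{2m}\cdot\frac{\omega^2}{8k}=\frac{\nu R^2}{16mJk^2}. \tag{4.1}$$

We compare the true run with a *simulated run*, in which each chain has a *front link*, initially its first one. A request to project $x$ onto a link beyond the front is answered by $x$. All other requests are answered correctly. When the front link $t$ of chain $j$ is requested, it is *found* and $e_{j,t}$ is *revealed*. The front then advances by one at the end of the round. A chain is *finished* when its last link is found.

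**Lemma 5** *Let the orthonormal family be uniformly random, and independent of the placement of the links and of the method's randomness. If $n$ is large enough, then with probability at least $9/10$ the true and simulated runs coincide, and the output satisfies $|x_{j,k}|\le\eta$ for every unfinished chain.*

*Proof.* Fix the placement and the method's randomness. In the simulated run, the requests of a round are determined by the vectors revealed before it. By induction, given those vectors, the others form a uniformly random orthonormal family in their orthogonal complement. This complement has dimension at least $n-m$.

Let $x$ be a requested point or the output, and let $e$ be a vector that is unrevealed when $x$ is chosen. By Chebyshev's inequality,

$$\Pr(|e^Tx|>\eta)\le\frac{\rho^2}{\eta^2(n-m)}.$$

There are at most $m(pT+1)$ such pairs. For large $n$, with probability at least $9/10$, none of these events occurs. A link beyond the front involves two unrevealed vectors, so it is then satisfied at the requested point. Hence all the simulated answers are correct. □

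*Proof of Theorem 3.* A parallel step with $k$ projections takes at most $1+k/p$ rounds. So if $\kappa\le m$, the upper bounds follow from Theorem 1.

If $\kappa>m$, regard each $C_i$ as the intersection of at most two halfspaces, and split $f$ accordingly. Minimize, over the ball of radius $R$, the part of $f$ that comes from the halfspaces discovered so far. Then project the minimizer onto every $C_i$. Either a new halfspace is discovered, or the partial function equals $f$ at this point, which is then optimal. This takes at most $2m+1$ sweeps and gives both upper bounds with $K=m$.

The lower bounds follow from four estimates.

*(a) $T\ge K/7$.* Let $k$ be the largest integer with $k\le m$ and $32k^3<\kappa^3$. Then $k\ge K/7$. Take $J=1$ and $\nu=\lfloor m/k\rfloor\ge m/(2k)$. If $T<k$, the chain is unfinished in the simulated run. By Lemma 5 and (4.1), with probability at least $9/10$ the error is at least $R^2/(32k^3)>\epsilon$.

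*(b) $pT\ge m/3$.* Here we use the unmodified method and an inconsistent system. Let every constraint be $x_1=0$, except one with a random index, which is $x_1=\pm mR$ with a random sign. Then $f(x)-f^*=(x_1\mp R)^2/2$, and no point is an $\epsilon$-solution for both signs. The exceptional index is requested with probability at most $pT/m$. The probability of success is therefore at most $1/2+pT/(2m)$.

*(c) $pT\ge c\sqrt{mK^3}$.* If $m=1$ or $\kappa^3\le32m$, this follows from (b). Otherwise, let $k\ge1$ be the largest integer with $k\le m/2$ and $32mk^2<\kappa^3$. Then $mk\ge\sqrt{mK^3}/12$. Take $\nu=1$ and $J=\lfloor m/(2k)\rfloor$, and place the links at distinct, uniformly random indices. We regard the method as sequential, with $pT$ rounds, and consider its simulated run.

Call a link *quick* if it is found within $m/80$ requests after it becomes the front link. Fix the method's randomness, the vectors, and the indices of all the other links. The index of the given link is then uniform among at least $m/2$ possibilities. Until the link is found, a request at any of these indices returns the point unchanged. So up to that moment the run follows a sequence that does not depend on the index. Hence the link is quick with probability at most $1/40$.

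By Markov's inequality, with probability at least $9/10$ fewer than $Jk/4$ links are quick. In that event, suppose that more than $J/2$ chains are finished. Then some chain contains more than $k/4$ links that are found but are not quick. Their waiting periods are disjoint, so $pT>mk/320$.

Consequently, if $pT\le mk/320$, then with probability at least $4/5$ the conclusion of Lemma 5 holds and at least $J/2$ chains are unfinished. By (4.1), the error is then at least $R^2/(32mk^2)>\epsilon$. This proves (c).

*(d) For deterministic methods, $pT\ge cmK$.* We may assume $m\ge2$. Let $k$ be the largest integer with $k\le m/2$ and $64k^3<\kappa^3$, so that $k\ge K/8$. Take $J=1$, $\nu=\lfloor m/(2k)\rfloor\ge m/(4k)$, and $n$ large.

We construct the system during the run, in $k$ phases of $\lfloor m/2\rfloor$ requests each. Requests at assigned indices are answered correctly, and the others return the point unchanged. In phase $t$ at least $m/2+\nu$ indices are unassigned, so at least $\nu$ of them are not requested during that phase. At the end of the phase, assign link $t$ to $\nu$ such indices. Choose $e_{1,t}$ orthogonal to the previous vectors and to all the points requested so far.

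These indices were requested, if at all, only before phase $t$. The points of those requests are orthogonal to $e_{1,t-1}$ and $e_{1,t}$, so the earlier answers remain correct.

If $pT<k\lfloor m/2\rfloor$, complete the remaining phases with vectors that are also orthogonal to the output. By (4.1), the error is at least $R^2/(64k^3)>\epsilon$.

Estimates (a), (b) and (c) give the lower bound for $T_{\rm ran}$. Estimates (a) and (d) give the one for $T_{\rm det}$. □

### 4.1 Comparisons

Table 4.1 lists the worst-case bounds for $\kappa\le m$, with constants and logarithms omitted.

| Method | Parallel steps | Projections |
|---|---|---|
| Cimmino | $\kappa^3$ | $m\kappa^3$ |
| Cimmino with Nesterov's acceleration [16] | $\kappa^{3/2}$ | $m\kappa^{3/2}$ |
| Katyusha with minibatches [1] | $\kappa^{3/2}$ | $m+\sqrt{m\kappa^3}$ |
| Algorithm 3, deterministic (compare [4, 11]) | $\kappa$ | $m\kappa$ |
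| Algorithm 3 | $\kappa$ | $m+\sqrt{m\kappa^3}$ |
| Lower bound for bounded methods | $\kappa$ | $m+\sqrt{m\kappa^3}$ |

Table 4.1: Cost of an $\epsilon$-solution.

For example, take $\epsilon=R^2/m$. Katyusha and Algorithm 3 both use the equivalent of polylogarithmically many sweeps. The first takes about $m^{1/2}$ parallel steps, and the second about $m^{1/3}$.

### 4.2 Conclusions

Incomplete projections onto random blocks of the augmented system attain the least work and the least parallel time together, up to logarithms, among bounded projection methods. By (1.2), the speedup is nearly linear up to $p\approx\sqrt{mK}+m/K$ processors, and further processors bring at most a logarithmic gain. Randomness is essential: a deterministic control needs order $mK$ projections in the worst case, even on one processor.

The lower bounds $K$, $\sqrt{mK^3}$ and $mK$ rely on inequalities, whose rows stay hidden while they are satisfied. They are not claimed for systems of equations alone, nor for algorithms that read the matrix directly. The constants in our analysis are large, the operation count treats the rows as dense, and we report no numerical experiments. It remains to be seen whether the same depth can be reached with work proportional to the number of nonzero entries visited.
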